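# Tight Bounds for Noisy and Robust Broadcast

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the noisy broadcast model, $n$ processors hold one bit each, and every listener hears every broadcast through its own binary symmetric channel. Gallager showed in 1988 that $O(n\log\log n)$ broadcasts suffice for any function of the inputs. This is known to be optimal for recovering all $n$ bits, but to our knowledge no superlinear lower bound was known for any Boolean function. We prove two tight lower bounds. When the noise rate is known exactly, an explicit cubic polynomial over $\mathbb F_2$ requires $\Omega(n\log\log n)$ broadcasts, and so does almost every Boolean function. When each link has a fixed rate known only to lie in a short interval, parity and majority also require $\Omega(n\log\log n)$ broadcasts, although both take $O(n)$ under exactly known noise. Both results rest on a quadratic expansion of the log-likelihood of a protocol's transcript.

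## 1 Introduction

**Table 1.** Number of broadcasts under *exactly known* noise.

| Function | Previous bound | This paper |
|---|---|---|
| Identity ($n$ output bits) | $\Theta(n\log\log n)$ [8, 10] | |
| Parity, majority | $\Theta(n)$ [10, 11] | |
| Hardest Boolean function | $\Omega(n)$, $O(n\log\log n)$ [8] | $\Theta(n\log\log n)$, explicit |

**Table 2.** Number of broadcasts when link rates are *known only to lie in an interval*.

| Function | Previous bound | This paper |
|---|---|---|
| OR | $\Theta(n)$ [13] | |
| Parity, majority | $\Omega(n)$, $O(n\log\log n)$ [8] | $\Theta(n\log\log n)$ |

El Gamal [5] asked how many noisy broadcasts are needed to compute a function, such as parity, of bits held by $n$ different processors. Gallager [8] gave a protocol with $O(n\log\log n)$ broadcasts. Goyal, Kindler and Saks [10] proved it optimal for recovering the whole input. Two basic questions remained.

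The first concerns functions with a one-bit output. The argument of [10] shows that a short protocol leaves the input uncertain. This does not prevent it from computing a function of the input, and the same paper computes parity with $O(n)$ broadcasts.

> **Q1.** Does any Boolean function require a superlinear number of broadcasts?

**Contribution 1.** Yes. We give an explicit function that requires $\Omega(n\log\log n)$ broadcasts, even to beat random guessing by a constant on a uniform input. The same holds for almost every function (Theorem 4.2 and Proposition 4.3).

The second question concerns robustness. The linear protocols for majority [11] and parity [10] detect a very small signal by averaging over many listeners, so they rely on precise noise statistics. Feige and Kilian [6] and Newman [13] studied protocols that know only an upper bound on the noise. A linear protocol is known there for OR, but none for parity or majority.

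> **Q2.** Can parity or majority be computed with $O(n)$ broadcasts when the noise rates are slightly uncertain?

**Contribution 2.** No. Both require $\Omega(n\log\log n)$ broadcasts, even if every link is memoryless, its rate is fixed in advance, and the rate is known to within $n^{-1/\log\log n}$ (Theorem 5.1).

Our view of uncertain links draws on the work of Weng, He and Zhou [17] on private and corrupted preference labels. A noisy link is a randomized response channel. An uncertain link is randomized response followed by Huber corruption, which is their privacy-first setting. Their analysis uses two observations:

1. The likelihood after randomized response is affine in the clean distribution and bounded away from zero, so one can work with it directly.
2. Huber corruption is a small shift of the same parameter that carries the signal.

They use these facts to prove upper bounds, whereas we prove lower bounds. The first has an analogue in our expansion of the log-likelihood. The second lets tiny corruptions at many processors conceal a changed input bit at one.

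## 2 Preliminaries

For $x\in\{\pm1\}^n$, the *weight* of $x$ is its number of $-1$ entries, and $x^W$ is $x$ with the coordinates in $W$ flipped. Logarithms are natural unless marked. We write $a\lesssim b$ for $a=O(b)$. All asymptotic bounds are uniform over protocols, and $n$ is large.

### 2.1 Noise and Corruption in Broadcast

**Definition 2.1 (Noisy broadcast).** Processor $i\in[n]$ holds $x_i\in\{\pm1\}$, and an additional receiver has no input. The processors speak according to a schedule fixed in advance. Each broadcast is one bit, determined by the speaker's input, what it has heard, and shared random coins. Listener $j$ hears a bit from $i$ flipped with probability $p_{ij}$, independently across steps and listeners. At the end the receiver outputs a value. The *cost* is the number of broadcasts.

**Definition 2.2 ($(\varepsilon,\alpha)$-noise).** Let $0<\varepsilon\le\varepsilon+\alpha<1/2$. A protocol computes $f$ under $(\varepsilon,\alpha)$-noise if it outputs $f(x)$ with probability at least $2/3$, for every $x$ and every choice of rates $p_{ij}\in[\varepsilon,\varepsilon+\alpha]$.

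*Remark.* The case $\alpha=0$ is the classical model. For $\alpha>0$, each link applies randomized response and then, with a small unknown probability, replaces the result by a fair coin. The adversary of [6], who may cancel flips, can produce any such rates by cancelling at random. Our lower bounds therefore hold in that model too.

**Proposition 2.3 (Gallager [8]).** *If $\varepsilon+\alpha$ is bounded away from $1/2$, every function can be computed under $(\varepsilon,\alpha)$-noise at cost $O(n\log\log n)$.*

### 2.2 The Blackboard Model

In a *blackboard protocol*, player $j$ holds a vector $Y_j=(Y_{jl})_l$ with $N$ coordinates, and all entries $Y_{jl}$ are independent. The players write bits on a noiseless board in a fixed order.

For $b\in\{\pm1\}$, let $Q_{b,p}$ be the product law on $\{\pm1\}^{4k}$ whose first $2k$ entries have mean $1-2p$ and whose last $2k$ entries have mean $b(1-2p)$. The following reduction adapts the one in [10].

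**Lemma 2.4.** *Consider a broadcast protocol of cost at most $kn$, with $k$ a positive integer. Let $\mathcal Q$ be a set of $N=\lceil n/2\rceil$ processors that each speak at most $2k$ times. Fix the inputs and outgoing rates of all other processors. There is a public-coin blackboard protocol of length at most $2kn+1$ whose last bit is distributed as the receiver's output whenever $Y_{jl}\sim Q_{x_l,p_{lj}}$ for $l\in\mathcal Q$. This protocol does not depend on the inputs or outgoing rates of $\mathcal Q$.*

Appendix B proves both statements.

## 3 Likelihood Expansions: Light and Heavy Players

This section contains our main technical results. Fix a deterministic blackboard protocol in which player $j$ writes $d_j\ge1$ bits. Call $j$ *heavy* if $d_j>N^{0.9}$ and *light* otherwise. Let $\mu_{jl}$ be the law of $Y_{jl}$, let $\mu_j=\bigotimes_l\mu_{jl}$, and put
$$\kappa=(\log N)^{1/20},\qquad K=\kappa^{10}=\sqrt{\log N}.$$

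**Assumption 3.1.** We have $\sum_jd_j\le\kappa N$. Every $\mu_{jl}$ gives mass at least $1/\kappa$ to each letter of a common finite alphabet. For each $l$, all light players have the same law $\mu_{jl}$.

In Lemma 2.4 every letter has mass at least $\varepsilon^{4k}$. So the first two conditions hold when $k\le c\log\log n$ for a small constant $c=c(\varepsilon)$.

We strengthen the protocol slightly. Draw $s$ uniformly from $\{0,\dots,\lceil N^{0.8}\rceil-1\}$ and a uniform set $P$ of $s$ coordinates. At the end, each heavy player also writes its entries in $P$. This at most doubles its number of bits. Let $T$ consist of $P$ and the extended transcript.

The inputs consistent with $T$ form a rectangle $\prod_jA_j$, so given $P$ the likelihood is $\prod_j\mu_j(A_j)$. An *alternative* is another family $(\mu'_{jl})$ satisfying Assumption 3.1. Let $\mu_j^W$ use the alternative on the coordinates in $W$ and the true laws elsewhere. Define
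$$\Lambda(W)=\sum_j\log\frac{\mu_j^W(A_j)}{\mu_j(A_j)}=\Lambda_{\rm light}(W)+\Lambda_{\rm heavy}(W),\qquad g_{jl}=\frac{\mu_j^{\{l\}}(A_j)}{\mu_j(A_j)}-1 .$$
In the next three lemmas, $T$ is generated under the true laws, and the random coordinates are independent of $T$.

### 3.1 One Coordinate

**Lemma 3.2.** *There are random variables $I_l$ such that $\sum_jg_{jl}^2\le I_l$ for every alternative. For a uniform coordinate $l$ and any fixed alternative,*
$$\mathbb E I_l\lesssim\kappa^3,\qquad \mathbb E|\Lambda(\{l\})|\lesssim\kappa^4 .$$

### 3.2 Several Coordinates

**Lemma 3.3 (Light players).** *Let $S$ be a uniform set of $m\le N^{0.01}$ coordinates. With probability at least $1-N^{-0.005}$, simultaneously for all alternatives and all $W\subseteq S$,*
$$\Big|\Lambda_{\rm light}(W)-\sum_{l\in W}\Lambda_{\rm light}(\{l\})+\sum_{\{l,l'\}\subseteq W}\ \sum_{j\ \rm light}g_{jl}g_{jl'}\Big|\le N^{-0.01}.$$

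**Lemma 3.4 (Heavy players).** *Let $U$ be a uniform set of $r\le6$ coordinates. With probability at least $1-N^{-0.1}$, simultaneously for all alternatives and all $W\subseteq U$,*
$$\Big|\Lambda_{\rm heavy}(W)-\sum_{l\in W}\Lambda_{\rm heavy}(\{l\})\Big|\le N^{-0.1}.$$

The proofs are in Appendix C.

**Implications.** Along a few random coordinates, the log-likelihood of any short protocol is nearly a quadratic polynomial with moderate coefficients. The quadratic term cannot be dropped, since it is how a linear protocol measures the weight of the input. Section 4 uses the absence of a cubic term. Section 5 uses corruption to cancel the quadratic interactions.

**Improvement over earlier work.** The lower bound of [10] controls single flips, as Lemma 3.2 does. Boolean functions require the joint effect of several flips, which Lemmas 3.3 and 3.4 describe.

## 4 Known Noise: Cubic Functions

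For $\tau=(a,b,c)\in[n]^3$, let $x^\tau$ be the result of flipping coordinates $a$, $b$ and $c$ in turn.

**Definition 4.1 (Local discrepancy).** For $f:\{\pm1\}^n\to\{\pm1\}$, let
$$\operatorname{disc}(f)=\mathbb E_x\sup_{u,v,w}\big|\mathbb E_{a,b,c}\,f(x^{(a,b,c)})\,u(a,b)\,v(a,c)\,w(b,c)\big|,$$
where $x,a,b,c$ are uniform and $u,v,w$ take values in $[-1,1]$.

**Theorem 4.2.** *For every $\varepsilon\in(0,1/2)$ there is $c>0$ with the following property. If $\operatorname{disc}(f)\lesssim n^{-0.1}$, then under $(\varepsilon,0)$-noise every protocol of cost at most $cn\log\log n$ outputs $f(x)$ with probability at most $1/2+o(1)$ on a uniform input $x$.*

For an explicit example, number the processors $0,\dots,n-1$ in binary with $h=\lceil\log_2n\rceil$ digits. Let $H_s$ be the set of processors whose $s$-th digit is $1$, and define
$$\mathrm{CUBE}(x)=(-1)^{\#\{s\le h\,:\ \text{the weight of }x\text{ on }H_s\text{ is }3\bmod4\}}.$$

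**Proposition 4.3.** *The bound $\operatorname{disc}(f)\lesssim n^{-0.1}$ holds for $f=\mathrm{CUBE}$, and for a $1-o(1)$ fraction of all Boolean functions.*

Both proofs are in Appendix D. With Proposition 2.3, they show that these functions have complexity $\Theta(n\log\log n)$, which answers Q1.

## 5 Corrupted Noise: Parity and Majority

We now choose the rates against the protocol. Algorithm 1 draws them using only the schedule.

> **Algorithm 1: Drawing the link rates**
>
> **Input:** a schedule of cost at most $kn$, the set $\mathcal Q$, and $\varepsilon,\alpha$.
>
> 1. Put $p_i=\varepsilon+i\alpha/(4k)$ for $0\le i\le4k$. Let $\gamma_i$ be the weights with $q(1/2)=\sum_i\gamma_iq(p_i)$ for every polynomial $q$ of degree at most $4k$.
> 2. Put $\sigma=N^{-0.001}$. For each $l\in\mathcal Q$, independently draw $\xi_l\sim\mathcal N(0,\sigma^2)$ conditioned on $|\xi_l|\le\sigma\log N$.
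> 3. Independently for each $l\in\mathcal Q$ and listener $j$, set $p_{lj}=p_i$ with probability $\frac{1-\xi}{4k+1}+\xi\gamma_i$. Here $\xi=\xi_l$ if $j$ is light and $\xi=0$ if $j$ is heavy.
> 4. Give all other links rate $\varepsilon$.

Let $Q_b$ be the average of the laws $Q_{b,p_i}$, and let $Q_0$ be the uniform law. The probabilities of $Q_{b,p}$ are polynomials of degree at most $4k$ in $p$, and $Q_{b,1/2}=Q_0$. So, given $x$ and $\xi$, a light player's entry has law
$$(1-\xi_l)\,Q_{x_l}+\xi_l\,Q_0. \tag{1}$$
This is a Huber mixture with a small signed level $\xi_l$. A heavy player's entry has law $Q_{x_l}$.

**Theorem 5.1.** *For every $\varepsilon\in(0,1/2)$ there is $c>0$ with the following property. Let $n^{-1/\log\log n}\le\alpha<1/2-\varepsilon$. For every protocol of cost at most $cn\log\log n$, there are rates in $[\varepsilon,\varepsilon+\alpha]$ under which its worst-case error in distinguishing weight $\lfloor n/2\rfloor$ from weight $\lfloor n/2\rfloor+1$ is at least $1/2-o(1)$.*

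*In particular, for fixed $\varepsilon,\alpha>0$, parity and majority have complexity $\Theta(n\log\log n)$ under $(\varepsilon,\alpha)$-noise.*

The proof is in Appendix E. It pairs each flip of an input bit with a tiny shift of many levels $\xi_c$, chosen by ridge regression. These compensated flips have almost no pairwise interaction. A second moment argument then shows that the two weights produce nearly the same transcript law.

*Remark.* Some lower bound on $\alpha$ is necessary, because both functions have linear protocols at $\alpha=0$ [10, 11].

## 6 Conclusion

Gallager's bound is optimal for Boolean functions under exactly known noise. It becomes optimal for parity and majority once the link rates are slightly uncertain.

Two questions remain. We have not determined the cost of parity as $\alpha$ decreases from $n^{-1/\log\log n}$ to $0$. We also do not know whether a quadratic polynomial over $\mathbb F_2$ can be hard under exactly known noise.

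## A Detailed Related Work

**Lower bounds in neighboring models.** Parity and majority need $\Omega(n\log n)$ queries in noisy decision trees [7], where each query reads a single bit. Parity needs $\Omega(n\log\log n)$ transmissions in random planar networks [3], where only nearby processors hear a broadcast. In both models an observation involves few inputs, whereas here every processor hears every other. Efremenko et al. [4] bound the overhead of simulating general noiseless protocols, whose inputs need not be single bits.

**Sources of the techniques.** The blackboard reduction and the use of single-flip likelihood ratios come from [10]. Lemma 3.2 is also close to the Fisher information bounds of [2]. Bounding the Fourier levels of a message set by hypercontractivity follows [9]. Lemma 3.4 applies the pinning argument of [12, 15], and the discrepancy calculation is that of [1]. Quadratic likelihood expansions and the projection of scores off nuisance directions are classical in asymptotic statistics [16]. The treatment of corruption as a small shift of the signal parameter follows [17].

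## B Missing Proofs for Section 2

**Proof of Proposition 2.3.** Split the processors into groups of size between $\lceil\log n\rceil$ and $2\lceil\log n\rceil$. Fix codes from $s$ bits to $Cs$ bits with relative distance $\delta_0>0$.

Each processor broadcasts its bit $O(\log\log n)$ times, and each decodes the bits of its own group by majority. The $i$-th member of a group encodes these bits and broadcasts the $i$-th block of $C$ code bits, each repeated $O(1)$ times. The receiver decodes every block by majority.

For any constant $\eta>0$, the repetitions can be chosen so that the noise spoils a given member's block with probability at most $\eta$. These events involve disjoint links and are independent. A group of size $s$ is then decoded wrongly with probability at most $2^s\eta^{\delta_0s/2}\le n^{-2}$ for small $\eta$. A union bound shows that the receiver learns $x$. ∎

**Proof of Lemma 2.4.** The set $\mathcal Q$ exists by Markov's inequality. Player $j$ maintains everything that party $j$ has heard.

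At the $r$-th broadcast of $l\in\mathcal Q$, player $l$ writes two bits: what it would send for each value of $x_l$. The broadcast is thus publicly known to be $\beta$ or $\beta x_l$, for a known sign $\beta$. In the first case, player $j$ records $\beta$ times entry $r$ of $Y_{jl}$. In the second, it records $\beta$ times entry $2k+r$. Each entry is used at most once, so the recorded bits have the correct joint law.

A processor outside $\mathcal Q$ writes its bit, and the noise on its links is drawn from the public coins. Finally, the receiver writes its output. ∎

## C Missing Proofs for Section 3

Condition on $P$, and in this preliminary part let $d_j$ include the added bits. Given $T$, the vectors $Y_j$ are independent, with densities $f_j=1_{A_j}/\mu_j(A_j)$. Hence for $j\ne j'$ and fixed mean-zero functions $\chi,\chi'$,
$$\mathbb E\big[\mathbb E[\chi(Y_j)\mid T]\ \mathbb E[\chi'(Y_{j'})\mid T]\big]=\mathbb E[\chi(Y_j)\chi'(Y_{j'})]=0. \tag{2}$$

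Let $f_j=\sum_Uf_j^U$ be the orthogonal (Efron–Stein) decomposition in $L^2(\mu_j)$, and put $a_j(U)=\kappa^{|U|/2}\|f_j^U\|_2$.

For an alternative, let $h_{jl}=\mu'_{jl}/\mu_{jl}-1$. This function has mean zero, $\|h_{jl}\|_2^2\le\kappa$, and $1+h_{jl}\in[1/\kappa,\kappa]$. With $\hat h_j(U)=\mathbb E[\prod_{l\in U}h_{jl}(Y_{jl})\mid T]$, we have $g_{jl}=\hat h_j(\{l\})$ and
$$\frac{\mu_j^W(A_j)}{\mu_j(A_j)}=\sum_{U\subseteq W}\hat h_j(U),\qquad|\hat h_j(U)|\le a_j(U),\qquad 1+g_{jl}\ge\frac1\kappa. \tag{3}$$

We use hypercontractivity [14, Theorem 10.21] in the following form. On a product of finite spaces whose letters all have mass at least $1/\kappa$, every function $F$ of degree at most $r$ satisfies $\|F\|_q\le(q\kappa)^{r/2}\|F\|_2$ for $q>2$.

Take $F=\sum_{|U|=r}f_j^U$ and $q=q_j:=3+\log(1/\mu_j(A_j))$. Hölder's inequality gives
$$\|F\|_2^2=\langle f_j,F\rangle\le\mu_j(A_j)^{-1/q}\|F\|_q\le e\,(q\kappa)^{r/2}\|F\|_2 .$$
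Therefore, for all $r\ge1$,
$$\sum_{|U|=r}a_j(U)^2\le\Gamma_j^r,\qquad\Gamma_j:=e^2\kappa^2q_j. \tag{4}$$

Once the other players' inputs are fixed, at most $2^{d_j}$ transcripts are possible. So $\mathbb E[1/\mu_j(A_j)]\le2^{d_j}$, and $\Pr(q_j>3+d_j+u)\le e^{-u}$. Consequently,
$$\mathbb E\Gamma_j\lesssim\kappa^2d_j,\qquad\mathbb E\Gamma_j^2\lesssim\kappa^4d_j^2. \tag{5}$$
Also, with probability $1-N^{-1+o(1)}$, every $j$ has $\Gamma_j\lesssim\kappa^2d_j\log N$.

### C.1 Proof of Lemma 3.2

Set $I_l=\sum_ja_j(\{l\})^2$. By (4) and (5), $\mathbb EI_l\le N^{-1}\sum_j\mathbb E\Gamma_j\lesssim\kappa^3$.

Since $0\le g-\log(1+g)\le g^2/(1+g)$, we have $|\Lambda(\{l\})-\sum_jg_{jl}|\le\kappa I_l$. By (2), $\mathbb E(\sum_jg_{jl})^2\le\mathbb EI_l$. Together these give $\mathbb E|\Lambda(\{l\})|\lesssim\kappa^4$. ∎

### C.2 Proof of Lemma 3.3

An alternative may agree with the true laws on $S\setminus W$, so it suffices to treat $W=S$. All sums over $j$ below are over light players.

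**Size of the higher-order terms.** Define
$$s_{j,r}=\sum_{U\subseteq S,\,|U|=r}\Big(a_j(U)+\prod_{l\in U}a_j(\{l\})\Big),\qquad t_j=\sum_{r\ge3}s_{j,r},\qquad X_j=s_{j,1}s_{j,2}+s_{j,2}^2+t_j .$$
The sum $s_{j,r}$ has at most $m^r$ terms, and a fixed $r$-set lies in $S$ with probability at most $(m/N)^r$. By Cauchy–Schwarz and (4),
$$\mathbb E_S\,s_{j,r}^2\le4\beta_j^{2r},\qquad\beta_j:=m\sqrt{\Gamma_j/N}.$$

On the event stated after (5), each light player has $\beta_j\le1/2$, so $\mathbb E_SX_j\lesssim\beta_j^3$. Moreover,
$$\sum_j\beta_j^3\le m^3N^{o(1)}\sum_j(d_j/N)^{3/2}\le N^{-0.02+o(1)}.$$
By Markov's inequality, $\sum_jX_j\le N^{-0.012}$ with probability $1-N^{-0.008+o(1)}$. Assume this. In particular, $s_{j,2}$ and $t_j$ are at most $N^{-0.006}$.

**Expansion for one player.** Put
$$R_j=\sum_{U\subseteq S}\hat h_j(U),\qquad\Pi_j=\prod_{l\in S}(1+g_{jl}),\qquad C_j=\sum_{\{l,l'\}\subseteq S}\big(\hat h_j(\{l,l'\})-g_{jl}g_{jl'}\big).$$
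By (3),
$$|C_j|\le s_{j,2},\qquad|R_j-\Pi_j-C_j|\le t_j,\qquad|\Pi_j-1|\le s_{j,1}+s_{j,2}+t_j.$$

Remove the largest of the numbers $a_j(\{l\})$, $l\in S$. The square of the sum of the others is at most $2s_{j,2}\le1/4$. Their factors in $\Pi_j$ thus multiply to at least $1/2$, and the remaining factor is at least $1/\kappa$. So $\Pi_j\ge1/(2\kappa)$.

Let $z=(R_j-\Pi_j)/\Pi_j$, which is $o(1)$. Then
$$|\log R_j-\log\Pi_j-C_j|\le z^2+|z-C_j|\lesssim\kappa^2X_j .$$
These errors sum to $o(N^{-0.01})$ for every alternative.

**Cancellation at level two.** It remains to bound $\sum_{U\subseteq S,|U|=2}|\sum_j\hat h_j(U)|$. Light players have the same laws, so $|\sum_j\hat h_j(U)|\le\kappa\|\sum_jf_j^U\|_2$ for every alternative.

Expanding in an orthonormal basis and applying (2) gives $\mathbb E\|\sum_jf_j^U\|_2^2=\sum_j\mathbb E\|f_j^U\|_2^2$. For a uniform pair $U$, (4) and (5) then give
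$$\kappa^2\,\mathbb E\Big\|\sum_jf_j^U\Big\|_2^2\lesssim\frac{\kappa^4\sum_jd_j^2}{N^2}\le N^{-0.1+o(1)}.$$
Summing over at most $m^2$ pairs, our bound has expectation at most $N^{-0.03+o(1)}$. Markov's inequality completes the proof. ∎

### C.3 Proof of Lemma 3.4

The sets $U$ and $P$ meet with probability $O(N^{-0.2})$. Discard this event, and for each size of $P$ take $U$ uniform outside $P$.

Let $T_0$ be the original transcript, and fix a heavy player $j$. Let $H_s$ be the conditional entropy $H(Y_{jl}\mid T_0,Y_{jP})$, averaged over $|P|=s$ and $l\notin P$. This sequence is nonincreasing. It lies in $[0,\log\kappa]$, since the alphabet has at most $\kappa$ letters.

Let $\nu_j$ be the law of $Y_{jU}$ given $T$, and let $\bar\nu_j$ be the product of its marginals. The players are independent given $T_0$, so the other players' added bits do not affect $\nu_j$. By the chain rule,
$$\mathbb E\big[\mathrm{KL}(\nu_j\|\bar\nu_j)\ \big|\ |P|=s\big]=\sum_{i=0}^{r-1}(H_s-H_{s+i}).$$
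Averaging over $s$ telescopes to at most $r^2N^{-0.8}\log\kappa$. There are at most $\kappa N^{0.1}$ heavy players, so Pinsker's inequality gives $\mathbb E\sum_j\mathrm{TV}(\nu_j,\bar\nu_j)\le N^{-0.3+o(1)}$.

The function $\prod_{l\in W}(1+h_{jl})$ takes values in $[\kappa^{-6},\kappa^6]$. The logarithms of its means under $\nu_j$ and $\bar\nu_j$ therefore differ by at most $\kappa^{12}\,\mathrm{TV}(\nu_j,\bar\nu_j)$. Sum over $j$ and apply Markov's inequality. ∎

## D Missing Proofs for Section 4

### D.1 Proof of Theorem 4.2

Apply Lemma 2.4 with $k=\lceil c\log\log n\rceil$, and fix the public coins. For small $c$, Assumption 3.1 holds. The alternative we use flips $x_l$ in each coordinate $l$.

**The posterior of three flips.** Draw $\tilde x$ uniformly and $\tau$ uniformly from $\mathcal Q^3$, and run the protocol on $x=\tilde x^\tau$. Then $x$ is uniform and independent of $\tau$.

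Let $Z=(\tilde x,T)$. For any triple $\tau$, let $\ell(\tau)$ be the log-likelihood of $T$ on input $\tilde x^\tau$. The posterior density of the true triple, relative to the uniform law, is $\pi(\tau)\propto e^{\ell(\tau)}$.

Write $\bar{\mathbb E}$ for expectation when $Z$ has its true marginal law and $\tau,\tau'$ are uniform, independent of each other and of $Z$. Weighting by $\pi(\tau)$ gives the experiment in which $\tau$ is the true triple and $\tau'$ is independent. Weighting by $\pi(\tau')$ exchanges their roles.

For $J\subseteq\{1,2,3\}$, let $\tau_J$ take its entries in $J$ from $\tau$ and the others from $\tau'$. Put
$$\ell_J=\ell(\tau_J)-\ell(\tau'),\qquad\tilde\ell=\ell_{12}+\ell_{13}+\ell_{23}-\ell_1-\ell_2-\ell_3,$$
and define the events
$$G=\{|\ell_{123}-\tilde\ell|\le16N^{-0.01}\},\qquad B=\{|\ell_J|\le K\text{ whenever }|J|\in\{1,2\}\}.$$
The difference $\ell_{123}-\tilde\ell$ is the alternating sum of $\ell$ over the eight triples $\tau_J$. So $G$ is symmetric in $\tau$ and $\tau'$.

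**Both events are likely.** Suppose $\tau$ is the true triple. Except with probability $O(1/N)$, the six entries of $\tau,\tau'$ are distinct, and they form a uniform set independent of $(x,T)$. The eight inputs $\tilde x^{\tau_J}$ arise from $x$ by flipping any subfamily of three disjoint pairs.

By Lemmas 3.3 and 3.4, with probability $1-O(N^{-0.005})$ their log-likelihoods are within $2N^{-0.01}$ of a quadratic polynomial in the three indicator variables. The alternating sum of such a polynomial is zero, so $G$ holds.

The nonconstant coefficients are sums of boundedly many terms $\Lambda(\{l\})$ and $\sum_jg_{jl}g_{jl'}$. The latter are at most $I_l+I_{l'}$ in absolute value. By Lemma 3.2, $B$ also holds except with further probability $O(\kappa^4/K)$. Using the symmetry of $G$, we obtain
$$\bar{\mathbb E}[\pi(\tau)1_{(G\cap B)^c}]=o(1),\qquad\bar{\mathbb E}[\pi(\tau')1_{G^c}]\lesssim N^{-0.005}. \tag{6}$$

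**Approximating the posterior.** Let $\tilde\pi=\pi(\tau')e^{\tilde\ell}1_B$. On $G\cap B$ we have $\tilde\pi=(1+o(1))\pi(\tau)$, and everywhere $\tilde\pi\le e^{6K}\pi(\tau')$. Since $e^{6K}=N^{o(1)}$, (6) gives
$$\bar{\mathbb E}|\pi(\tau)-\tilde\pi|\le o(1)+\bar{\mathbb E}[\pi(\tau)1_{(G\cap B)^c}]+e^{6K}\,\bar{\mathbb E}[\pi(\tau')1_{G^c}]=o(1).$$

For fixed $(Z,\tau')$, the ratio $\tilde\pi/(e^{6K}\pi(\tau'))$ is a product of three $[0,1]$-valued functions, each depending on two entries of $\tau$. The indicator of $\mathcal Q^3$ has the same form, and $|\mathcal Q|^3\ge n^3/8$.

The output $\hat f\in\{\pm1\}$ is determined by $Z$, and $\bar{\mathbb E}[\pi(\tau')\mid Z]=1$. Hence
$$\mathbb E[\hat f\,f(x)]=\bar{\mathbb E}[\pi(\tau)\,\hat f\,f(\tilde x^\tau)]\le o(1)+8e^{6K}\operatorname{disc}(f)=o(1).\qquad∎$$

### D.2 Proof of Proposition 4.3

The number $\binom u3$ is odd exactly when $u\equiv3\pmod4$. So in the variables $z_i=1\{x_i=-1\}$, the exponent of $\mathrm{CUBE}$ is a cubic polynomial over $\mathbb F_2$. The coefficient of $z_az_bz_c$ is $\sum_sa_sb_sc_s$, where $a_s,b_s,c_s$ are binary digits.

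Taking a third derivative shows that, for distinct $a,b,c$, the value $\mathrm{CUBE}(x^{(a,b,c)})$ equals $(-1)^{\sum_sa_sb_sc_s}$ times signs that each depend on at most two of $a,b,c$. Absorb these signs, and the indicator of $\{0,\dots,n-1\}^3$, into $u,v,w$.

For $a,b,c$ uniform in $\{0,1\}^h$, two applications of Cauchy–Schwarz give
$$\big|\mathbb E(-1)^{\sum_sa_sb_sc_s}uvw\big|^4\le\mathbb E_{b,b',c,c'}\big|\mathbb E_a(-1)^{\sum_sa_s(b_s+b'_s)(c_s+c'_s)}\big|=(3/4)^h .$$
Thus $\operatorname{disc}(\mathrm{CUBE})\le8(3/4)^{h/4}+O(1/n)\lesssim n^{-0.1}$.

For any $f$, three applications of Cauchy–Schwarz bound the eighth power of the supremum in Definition 4.1 by $\mathbb E_{\tau,\tau'}\prod_Jf(x^{\tau_J})$. If $f$ is uniformly random, the product has mean zero whenever the six indices are distinct. So $\mathbb E_f\operatorname{disc}(f)\le(15/n)^{1/8}$, and Markov's inequality applies. ∎

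## E Missing Proofs for Section 5

We prove Theorem 5.1. Take $k=\lceil c\log\log n\rceil$, with $c$ so small that Assumption 3.1 holds and $k\le10^{-4}\log\log n$. Lagrange's formula gives
$$|\gamma_i|\le\frac{(2k/\alpha)^{4k}}{i!\,(4k-i)!}\le(e/\alpha)^{4k}\le N^{0.0004+o(1)}.$$
Since $\sum_i\gamma_i=1$ and $|\xi_l|\le N^{-0.001+o(1)}$, the probabilities in Algorithm 1 are valid.

Let $t=\lfloor N/2\rfloor$. Fix the inputs outside $\mathcal Q$ to have weight $\lfloor n/2\rfloor-t$, and fix the public coins. From now on $x$ denotes the input on $\mathcal Q$. Let $\mathbb P_t$ be the experiment in which $x$ is uniform of weight $t$ and the rates come from Algorithm 1. We show that, uniformly over events $E$ determined by $T$,
$$\mathbb P_t(E)\le\mathbb P_{t+1}(E)+o(1). \tag{7}$$
The error averaged over coins, rates and the two input laws is then at least $1/2-o(1)$. Some fixed choice of rates therefore proves the theorem.

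Put $m=2\lfloor N^{0.01}/2\rfloor$ and $\rho=N^{0.005}$. Independently of everything else, draw a uniform $m$-set $S\subseteq\mathcal Q$ and split it uniformly into halves $S_0,S_1$. We will flip inputs in $S_0$ and shift corruption levels in $S_1$.

### E.1 A Quadratic Chart

For $\theta=(\theta^+,\theta^-)\in\mathbb R^2$, let
$$\mu_\theta=Q_0+\theta^+(Q_{+1}-Q_0)+\theta^-(Q_{-1}-Q_0).$$
The law (1) has parameter $\theta_l=(1-\xi_l,0)$ if $x_l=1$, and $\theta_l=(0,1-\xi_l)$ if $x_l=-1$. Let $\Theta$ be the convex hull of all such parameters. Every $\mu_\theta$ with $\theta\in\Theta$ gives each letter mass at least $1/\kappa$.

Let $\mathcal L(\theta_S)=\sum_{j\ \rm light}\log\mu_j(A_j)$, viewed as a function on $\Theta^S$ with $T$ and $\theta_{-S}$ fixed. A *chart* consists of, for each $l\in S$, a $C^2$ function $\varphi_l$ on $\Theta$ and a matrix $V_l$ with one row per light player and two columns $v_l^+,v_l^-$. We require that
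$$\sup_{\theta_S\in\Theta^S}\Big|\mathcal L(\theta_S)-\sum_{l\in S}\varphi_l(\theta_l)+\tfrac12\Big\|\sum_{l\in S}V_l\theta_l\Big\|^2\Big|<2N^{-0.01}, \tag{8}$$
and that the set
$$S'=\{l\in S:\ \|V_l\|_F<\kappa^2,\ \sup_\Theta\|\nabla^2\varphi_l\|<\kappa^6\}$$
has at least $(1-\kappa^{-1/2})m$ elements.

**Existence.** For every true $(x,\xi)$, a chart exists with probability $1-o(1)$. To see this, apply Lemma 3.3 around the true parameter $\theta^0$. The vector $(g_{jl})_{j\ \rm light}$ is linear in $u_l=\theta_l-\theta_l^0$, say $V_lu_l$. Each column of $V_l$ is the difference between the $g$-vectors of the alternatives $Q_{\pm1}$ and $Q_0$. Thus $\|V_l\|_F^2\le8I_l$.

Lemma 3.3 gives (8) with
$$\varphi_l=\sum_{j\ \rm light}\log(1+g_{jl})+\tfrac12\|V_lu_l\|^2+\text{an affine function}.$$
By (3), $\|\nabla^2\varphi_l\|\le\kappa^2\|V_l\|_F^2$. By Lemma 3.2, the expected fraction of $l\in S$ with $8I_l\ge\kappa^4$ is $O(1/\kappa)$. Markov's inequality gives the required size of $S'$.

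**Selection.** Whether a family is a chart depends only on $(S,T,\theta_{-S})$. The charts form an open subset of a separable space. We select the first chart in a fixed countable dense subset, and put $S'=\emptyset$ if none exists. The selected chart is then a measurable function of $(S,T,\theta_{-S})$. In particular, it does not depend on $x_S$, on $\xi_S$, or on the split of $S$.

### E.2 Compensated Flips

For $A\subseteq S$, let $V_A$ be the matrix with columns $v_c^{x_c}$, $c\in A\cap S'$, and let $R_A=(I+V_AV_A^\top/\rho)^{-1}$. For $l\in S_0\cap S'$, define
$$b_l=v_l^--v_l^+,\qquad s_l=\rho^{-1}V_{S_1}^\top R_{S_1}b_l,\qquad r_l=b_l-V_{S_1}s_l=R_{S_1}b_l .$$
We regard $s_l$ as a vector supported on $S_1\cap S'$. It does not depend on $\xi_S$ or $x_{S_0}$. Diagonalizing $V_{S_1}V_{S_1}^\top$ gives
$$\|b_l\|,\ \|r_l\|,\ \|V_{S_1}s_l\|\le2\kappa^2,\qquad\|s_l\|\le\kappa^2/\sqrt\rho\le\sigma. \tag{9}$$

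Let $D(x,\xi)$ be the joint density of $(\xi,T)$ given $x$, evaluated at the observed $T$. It is zero when $\xi$ is outside the support of its prior. Suppose a shift $s$ is supported on $S$ and does not depend on $\xi_S$. Translating $\xi_S$ shows that, for any inputs $x,x'$ and any $F\ge0$,
$$\mathbb E_x\Big[\frac{D(x',\xi+s)}{D(x,\xi)}F(\xi,T)\Big]=\mathbb E_{x'}\big[F(\xi-s,T)\,1\{\xi-s\text{ is in the support}\}\big]. \tag{10}$$

Call $\xi$ *interior* if $|\xi_c|\le\sigma(\log N-2)$ for all $c\in S$. This fails with probability $e^{-\Omega(\log^2N)}$.

A *move* consists of at most one flip in $S_0\cap S'$ and at most one shift $\pm s_l$. Its *displacement* is the change it causes in $\sum_cV_c\theta_c$. Flipping $x_l$ contributes $\pm(1-\xi_l)b_l$, with a plus sign when $x_l=1$. Shifting by $s$ contributes $-V_{S_1}s$.

Two moves $M,M'$ that do not flip the same coordinate act additively on $\theta_S$. At a point $\omega=(x,\xi)$ with $\xi$ interior, we claim that
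$$\log\frac{D(MM'\omega)\,D(\omega)}{D(M\omega)\,D(M'\omega)}=-\langle\operatorname{disp}M,\operatorname{disp}M'\rangle+\eta+o(1). \tag{11}$$
Here $\eta=0$ unless both moves flip. If they flip $l$ and $l'$, then
$$\eta=\Lambda_{\rm heavy}(\{l,l'\})-\Lambda_{\rm heavy}(\{l\})-\Lambda_{\rm heavy}(\{l'\}).$$

To verify (11), consider the terms of $\log D$ in turn:

- The quadratic term in (8) gives the inner product.
- The error in (8) gives $O(N^{-0.01})$.
- The functions $\varphi_c$ and the Gaussian prior contribute only when both moves shift. By (9), they then give at most $(\kappa^6+\sigma^{-2})\kappa^4/\rho=o(1)$.
- The heavy players give $\eta$, because their laws do not depend on $\xi$.

For $l\in S_0\cap S'$ with $x_l=1$, put
$$\Delta_l(\xi)=\log\frac{D(x^{\{l\}},\xi)}{D(x,\xi)},\qquad w_l=\frac{D(x^{\{l\}},\xi+s_l)}{D(x,\xi)}.$$
Call such an $l$ *good* if $|\Delta_l(\xi)|\le K$ and $w_l\le e^K$. Define
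$$\mathcal W=\frac N{N-t}\cdot\frac1{|S_0|}\sum_{l\in S_0\text{ good}}w_l .$$

### E.3 The First Moment

**Lemma E.1.** *We have $\mathbb E_t[\mathcal W1_E]\le\mathbb P_{t+1}(E)$ and $\mathbb E_t\mathcal W\ge1-o(1)$.*

*Proof.* Choose $l$ uniformly in $S_0$. Then $\Pr(x_l=1)=(N-t)/N$, and given this event, $y=x^{\{l\}}$ is uniform of weight $t+1$. Applying (10) proves the first claim.

The same identity expresses $\mathbb E_t\mathcal W$ as a probability under $\mathbb P_{t+1}(\,\cdot\mid y_l=-1)$, where we write $(y,\xi')$ for the true parameters. It is the probability that $\xi=\xi'-s_l$ is in the support and $l$ is good at $(x,\xi)$. The conditioning event has probability at least $1/2$. So each of the following holds with probability $1-o(1)$:

- $l\in S'$ and $\xi'$ is interior, by Sections E.1 and E.2.
- $|\Delta_l(\xi')|\le K/3$, by Lemma 3.2.
- $\psi(s_l)\le K/3$, where $\psi(s)=\log[D(y,\xi'+s)/D(y,\xi')]$. Indeed, (10) gives $\mathbb E[e^{\psi(s_l)}1\{l\in S'\}]\le1$.

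On these events $\xi$ is in the support, and (9) and (11) give
$$|\Delta_l(\xi)-\Delta_l(\xi')|\lesssim\kappa^4,\qquad|\psi(s_l)+\psi(-s_l)|\lesssim\kappa^4 .$$
Hence $|\Delta_l(\xi)|\le K$, and
$$\log w_l=\Delta_l(\xi)-\psi(-s_l)\le2K/3+O(\kappa^4)\le K.\qquad∎$$

### E.4 The Second Moment

Let $(l,l')$ be a uniform ordered pair of distinct elements of $S_0$. Let $H$ be the event that $|\eta|\le N^{-0.1}$ for this pair and $\xi$ is interior. Lemma 3.4 gives $\mathbb P_t(H^c)\lesssim N^{-0.1}$.

**Lemma E.2.** *The $\mathbb P_t$-probability that $H$ holds, $l$ and $l'$ are good, and $|\langle r_l,r_{l'}\rangle|>4N^{-0.001}$ is at most $N^{-0.003+o(1)}$.*

*Proof.* Expanding $b_l$ and $b_{l'}$ shows that, for some signs $a,a'$, the event
$$B_{aa'}=\big\{l,l'\in S',\ |\langle v_l^a,R_{S_1}^2v_{l'}^{a'}\rangle|>N^{-0.001}\big\}$$
occurs. This event does not involve $x_l$ or $x_{l'}$.

Fix $a,a'$, and let $z$ be $x$ with these two coordinates set to $a,a'$. If $H$ holds and both coordinates are good, then (11) gives $D(x,\xi)\le e^{3K}D(z,\xi)$.

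The map $x\mapsto z$ is injective on inputs with $x_l=x_{l'}=1$. Its image has a fixed weight $t'$, and $\binom N{t'}\le\binom Nt$. So the probability we seek, for these signs, is at most $e^{3K}\,\mathbb P_{t'}(B_{aa'}\cap\{z_l=a,\ z_{l'}=a'\})$, where $z$ is now the true input.

Under $\mathbb P_{t'}$, condition on $z,\xi,T,S$ and $A=S_1\cup\{l,l'\}$. The chart is then fixed, and $(l,l')$ is a uniform ordered pair in $A$. Form $V_A$ and $R_A$ from $z$, and let $G=V_A^\top R_A^2V_A$.

The resolvent identity gives $\|R_A-R_{S_1}\|\le2\kappa^4/\rho$. So on our event,
$$|G_{ll'}|>N^{-0.001}-4\kappa^8/\rho\ge N^{-0.001}/2.$$

The eigenvalues of $G$ are $u/(1+u/\rho)^2\le\min(u,\rho)$, where $u$ ranges over the eigenvalues of $V_A^\top V_A$. Therefore $\|G\|_F^2\le\rho m\kappa^4$. The fraction of pairs with such a large entry is
$$O(\rho\kappa^4N^{0.002}/m)=N^{-0.003+o(1)}.$$
Since $e^{3K}=N^{o(1)}$, summing over the four sign pairs proves the lemma. ∎

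**Lemma E.3.** *We have $\mathbb E_t\mathcal W^2\le1+o(1)$.*

*Proof.* Let $w_{ll'}=D(x^{\{l,l'\}},\xi+s_l+s_{l'})/D(x,\xi)$. By (10), $\mathbb E[w_{ll'}1\{l,l'\in S'\}\mid x,l,l']\le1$.

The compensated flip at $l$ has displacement $r_l-\xi_lb_l$, and $|\xi_l|\kappa^4=o(1)$. So when $H$ holds, both coordinates are good, and $|\langle r_l,r_{l'}\rangle|\le4N^{-0.001}$, equation (11) gives
$$w_lw_{l'}\le(1+o(1))\,w_{ll'}.$$

For all other good pairs, and for the diagonal terms of $\mathcal W^2$, use $w_lw_{l'}\le e^{2K}$. With Lemma E.2, this gives
$$\mathbb E_t\mathcal W^2\le(1+o(1))\Big(\frac N{N-t}\Big)^2\Pr(x_l=x_{l'}=1)+O(e^{2K})\Big(\frac1m+N^{-0.1}+N^{-0.003+o(1)}\Big).$$
The first term is at most $1+o(1)$, and the second is $o(1)$. ∎

Lemmas E.1 and E.3 give $\mathbb E_t(\mathcal W-1)^2=o(1)$. Hence
$$\mathbb P_t(E)\le\mathbb E_t[\mathcal W1_E]+\mathbb E_t|\mathcal W-1|\le\mathbb P_{t+1}(E)+o(1).$$
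This is (7), and it proves the lower bound. Parity and majority both distinguish the two weights, and Proposition 2.3 supplies the matching upper bound. ∎
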